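# Regularized Radial Basis Function Networks Versus Kernel Regression for Time Series Prediction Without Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yee and Haykin approximated the *Nadaraya–Watson regression estimate (NWRE)* by a *radial basis function network (RBFN)* with rescaled targets and a query-dependent regularization parameter. They inferred that regularized RBFNs are mean-square (m.s.) consistent when the NWRE is. We examine this principle for the *ordinary* Gaussian RBFN, that is, for kernel ridge regression. For every bounded time series, with no mixing, stationarity, or smoothness, the one-step-ahead error of the fixed-size network is at most a polylogarithmic multiple of the risk of the NWRE plus the usual variance term. The multiple cannot be a constant: for any deterministic tuning with vanishing bandwidth, there is a stationary ergodic series on which the NWRE is consistent and the RBFN is not. For Hölder regression functions, the RBFN attains the i.i.d. minimax rate, up to logarithms, at a single time step of any bounded stationary input process. The upper bounds rest on a localization theorem: for every arrangement of the centres, the effective weights decay exponentially, at rate $(1+o(1))\pi/\sqrt{8\log(n/\lambda)}$ per bandwidth, and this constant is sharp.**

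***Index Terms*—Kernel ridge regression, localization, nonstationary, radial basis functions, time-series prediction.**

## I. Introduction

The regularized RBFN and the NWRE [2], [3] both place one kernel at each training input. The NWRE is a local average, so much of its analysis survives when the inputs are dependent. The RBFN inverts a matrix that couples all the data, and its weights can have either sign.

Yee and Haykin [1] proposed to transfer guarantees from the NWRE to the RBFN. Their Theorem 1 approximates the NWRE by an RBFN on a compact set where a stationary input density is positive and consistently estimated. They apply it to geometrically ergodic *nonlinear autoregressive (NLAR)* processes, assuming that the fitted networks are uniformly bounded and Lipschitz. The approximating network, however, is trained on targets multiplied by $n^\alpha$, and its regularization parameter changes with the query point. It is therefore not among the networks from which cross-validation chooses, and the comparison for those networks does not follow.

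Later analyses treat the ordinary network directly. Gaussian kernels give nearly minimax rates for i.i.d. data [4] and for geometrically mixing data [5]. Consistency without explicit rates is known under laws of large numbers and related conditions [6], [7]. The least-squares bounds of [8] confine the effect of mixing to a burn-in time. Recent bounds for Markov trajectories assume uniform geometric ergodicity [9] or a contraction in the geometry of the kernel [10]. All of these rates require quantitative control of the dependence.

Two other approaches need no such control. Online identities [11] bound the cumulative loss of a network that keeps all its data, but do not bound the error at a given step or that of a sliding window. Averaging over window lengths gives single-step bounds for stationary sources [12], but changes the predictor.

Here the ordinary network is left unchanged, with no clipping, averaging, or partitioning. Section II shows that it is a local estimate for every design, and approximates the NWRE by a Gaussian expansion with fixed coefficients. Section III deduces the comparison with the NWRE and the prediction rates. Section IV shows that the comparison is false without an unbounded factor. Proofs are in the appendices.

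## II. Kernel Regression and Localization of Regularized RBFNs

Let $K(x)=\exp(-|x|^2/2)$ on $\mathbb R^d$, and $K_h(x)=K(x/h)$. A fixed norm weighting matrix can be absorbed by a linear change of coordinates. Unless stated otherwise, $C$ denotes constants that depend only on $d$.

Given data $\{(z_j,y_j)\}_{j=1}^n$, with repetitions allowed, the NWRE of bandwidth $b$ is

$$\tilde f'(z)=\frac{\sum_j K_b(z-z_j)y_j}{\sum_j K_b(z-z_j)}.\tag{1}$$

Put $G=[K_h(z_i-z_j)]$, $g(z)=[K_h(z-z_j)]$, and $\Lambda=\operatorname{diag}(\lambda_j)$ with $\lambda_j>0$. The regularized RBFN of bandwidth $h$ is

$$\tilde f(z)=\sum_jW_j(z)y_j,\qquad W(z)=(G+\Lambda)^{-1}g(z).\tag{2}$$

We call it *ordinary* when $\Lambda=\lambda I$. Its *posterior variance* is

$$s(z)=1-g(z)^\top(G+\Lambda)^{-1}g(z)\in(0,1].\tag{3}$$

Finally, define

$$T=1+\sum_j\lambda_j^{-1},\qquad a(T)=\frac{\pi}{\sqrt{8\log(9T)}}.\tag{4}$$

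*Theorem 1:*

1) For every design, every $z$, and every $v\in\mathbb R^d$ with $|v|\le a(T)$,

$$\sum_j\lambda_jW_j(z)^2e^{2v\cdot(z_j-z)/h}\le2s(z).\tag{5}$$

In particular,

$$|W_j(z)|\le\sqrt{2s(z)/\lambda_j}\;e^{-a(T)|z-z_j|/h}.\tag{6}$$

2) For each $\lambda>0$, there is a sequence of ordinary networks with centres on a line and $T\to\infty$, together with points $z$ and indices $j$, such that $r=|z-z_j|/h$ satisfies
$$a(T)r/\log T\to\infty,\qquad |W_j(z)|\ge e^{-(1+o(1))a(T)r}.$$
Thus the constant $\pi/\sqrt8$ cannot be increased, even if (6) is multiplied by a fixed power of $T$.

*Proof:* See Appendix A. □

Let $0<a\le a(T)$, and average (5) over the sphere $|v|=a$. For each $x$, a fixed fraction of the sphere has $v\cdot x\ge a|x|/2$. An ordinary network therefore satisfies

$$\sum_jW_j(z)^2e^{a|z-z_j|/h}\le Cs(z)/\lambda.\tag{7}$$

By Cauchy–Schwarz, for all targets,

$$\tilde f(z)^2\le\frac{Cs(z)}{\lambda}\sum_je^{-a|z-z_j|/h}y_j^2.\tag{8}$$

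The sum in (8) is the numerator of an NWRE with exponential kernel, applied to the squared targets.

Equivalent-kernel theory [13] describes the weights of regularized estimates when the design has a regular density. Decay estimates based on the condition number [14] lead to rates as small as $\sqrt{\lambda/n}$. The off-diagonal covariance bounds of [15] contain design-dependent norms of the weights. Localization is also used in [16] to limit the effect of misspecification in kernel bandits. Our proof uses the exponential conjugation of Combes and Thomas [17]. Its main point is that the conjugated Gaussian kernel remains positive definite up to a very small Fourier tail, whatever the design.

To approximate the NWRE, let $S_h$ denote convolution with the $N(0,h^2I)$ density, and set
$$\mathcal G_h(M)=\{S_h\phi:\ \phi\text{ measurable},\ \sup|\phi|\le M\}.$$
Its members are continuous Gaussian expansions with bounded coefficients that do not depend on the query.

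*Theorem 2:* For $\alpha\ge1$, there are $c\in(0,1]$ and $C$, depending only on $d$ and $\alpha$, with the following property. Let $\tilde f'$ be the NWRE of bandwidth $b$ on any $m\ge2$ data with $|y_j|\le M$, and let $h\le cb(\log m)^{-3/2}$. Then some $\psi\in\mathcal G_h(CM\log^{d+1}m)$ satisfies

$$|\psi(z)-\tilde f'(z)|\le7Mm^{-\alpha}\quad\text{whenever}\quad\sum_jK_b(z-z_j)\ge1/m.\tag{9}$$

*Proof:* See Appendix B. □

The set in (9) contains every training input. Under the hypotheses of [1, Theorem 1, part 1], it eventually contains the compact set considered there. Theorem 2 itself needs no density.

## III. Prediction Using Ordinary RBFNs

Fix $n\ge3$ and write $\ell=\log n$. We use the following conditions.

A.1) For a filtration $\{\mathcal F_i\}$, the input $Z(i)\in\mathbb R^d$ is $\mathcal F_{i-1}$-measurable. The output $Y(i)$ is $\mathcal F_i$-measurable and square integrable. Put $\mu(i)=\mathbb E[Y(i)|\mathcal F_{i-1}]$ and $B(i)=Y(i)-\mu(i)$.

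A.2) At step $t>n$, the ordinary RBFN $\tilde f_t$ of bandwidth $h$ is trained on the preceding $n$ pairs. Its regularization parameter $\lambda(t)$ is chosen from the past, by any rule, within a deterministic interval $[\lambda,\bar\lambda]$ with $\lambda\ge1/n$. Put $\kappa=(1+\bar\lambda)/\lambda$.

A.3) For some $\sigma>0$ and all real $\theta$, $\mathbb E[e^{\theta B(i)}|\mathcal F_{i-1}]\le e^{\theta^2\sigma^2/2}$.

Condition A.1 lets the inputs depend arbitrarily on past noise, as they do in an autoregression. Condition A.2 includes generalized cross-validation over a fixed interval, the selection rule used in the speech experiments of [1]. For a fixed interval, $\kappa$ is a constant.

Let $\delta_n(t)=\mu(t)-\tilde f_t(Z(t))$, so that the m.s. prediction error is $\mathbb E\delta_n^2(t)+\mathbb EB^2(t)$. Define

$$\mathcal E_n=\frac1n\sum_{t=n+1}^{2n}\mathbb E\delta_n^2(t),\qquad R(\psi)=\frac1{2n}\sum_{i=1}^{2n}\mathbb E\big(\mu(i)-\psi(Z(i))\big)^2.\tag{10}$$

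For an estimate $\psi$ trained on these $2n$ pairs, $R(\psi)$ is its *risk* in the sense of [1]. For a bounded Borel set $D$, let $N_h(D)$ count the half-open cubes of the grid $h\mathbb Z^d$ that meet $D$.

### A. Comparison with the NWRE

*Theorem 3:* Assume A.1 and A.2.

1) Suppose that $|Y(i)|\le M$ and $Z(i)\in D$ for all $i$, and that $\lambda\le1$. Let $\tilde f'$ be the NWRE of any bandwidth $b$ on the first $2n$ pairs. Take $h=cb(\log2n)^{-3/2}$, with $c$ from Theorem 2 for $\alpha=1$. Then

$$\mathcal E_n\le C\kappa\Big[\ell^{3d/2+1}R(\tilde f')+\ell^{6d+4}\frac{M^2N_b(D)}n\Big].\tag{11}$$

2) Suppose instead that A.3 holds. Then for every $h$, $M$, $D$, and every possibly data-dependent $\psi\in\mathcal G_h(M)$,

$$\mathcal E_n\le C\kappa\Big[\ell^{3d/2+1}R(\psi)+\ell^{5d/2+2}\Big((\sigma^2+\lambda M^2)\frac{N_h(D)}n+(\sigma^2+M^2)p_D\Big)\Big],\tag{12}$$

where $p_D=n^{-1}\sum_{t=n+1}^{2n}\mathbb P\{Z(t)\notin D\}$.

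*Proof:* See Appendix C. □

For fixed $D$ and $b\le1$, the ratio $N_b(D)/n$ is $O(1/(nb^d))$, the usual order of the NWRE variance. Hence, when $\kappa$ is bounded, the ordinary RBFN inherits any polynomial rate of $R(\tilde f')+1/(nb^d)$, up to logarithms. No regression function need even exist.

### B. Prediction at a Single Time Step

To pass from a time average to one prediction, we add a condition on the inputs alone.

A.4) There are a stationary process $\{Z^*(i)\}$ and constants $A,\gamma>0$ such that, for every $k$, the laws of $\{Z(i)\}_{i>k}$ and $\{Z^*(i)\}_{i>k}$ differ by at most $Ae^{-\gamma k}$ in total variation.

Every stationary process, ergodic or not, satisfies A.4 with $A=\gamma=1$. A time-homogeneous Markov chain satisfies it when its marginals converge geometrically in total variation.

For $\beta>0$, let $\mathcal C^\beta(H)$ consist of the functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $H$, those of top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$.

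*Theorem 4:* Assume A.1–A.4, and let $\mu(i)=f(Z(i))$ with $f\in\mathcal C^\beta(H)$. For $n\ge n_0(\gamma)$, $h\le1$, and every bounded Borel set $D$,

$$\mathbb E\delta_n^2(n+1)\le C\kappa\,\ell^{5d/2+2}\Big[h^{2\beta}+(1+\lambda)\frac{N_h(D)}n+\mathbb P\{Z^*(1)\notin D\}\Big],\tag{13}$$

where $C=C(d,\beta,H,\sigma,A,\gamma)$. If A.3 is weakened to $\mathbb EB^2(i)\le\sigma^2$, then (13) holds with $Cn/\lambda^2$ added to its right-hand side.

*Proof:* See Appendix D. □

Take inputs in a fixed bounded set, a fixed interval $[\lambda,\bar\lambda]$, and $h=n^{-1/(2\beta+d)}$. Then
$$\mathbb E\delta_n^2(n+1)=O\big(n^{-2\beta/(2\beta+d)}\log^{5d/2+2}n\big),$$
*uniformly over all stationary input processes*. The power of $n$ is optimal. Already for i.i.d. uniform inputs and Gaussian noise, no estimate has m.s. error $o(n^{-2\beta/(2\beta+d)})$ uniformly over $\mathcal C^\beta(H)$ [18].

The NLAR processes of [1] are geometrically ergodic, with bounded Lipschitz $f$ and noise of finite variance, so $\mathbb E|Z^*(1)|^2<\infty$. Choose $h=n^{-1/(8d)}$, $\lambda=\bar\lambda=n^{2/3}$, and $D$ the ball of radius $1/h$. Theorem 4 then gives the error
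$$O\big(\ell^{5d/2+2}(n^{-1/(4d)}+n^{-1/12})\big),$$
with no hypothesis on the fitted networks. If the noise is sub-Gaussian, take a fixed interval, $h=n^{-1/(2+d)}$, and a ball of radius proportional to $\sqrt\ell$. The error is then $O(n^{-2/(2+d)}\ell^{3d+2})$.

### C. Time-Varying Regression Functions

Theorem 3 also gives a tracking guarantee for the fully updated fixed-size network. Assume A.1–A.3 with a fixed interval $[\lambda,\bar\lambda]$, and let the inputs be bounded but otherwise arbitrary. Suppose that $\mu(i)=f_i(Z(i))$, where $f_i\in\mathcal C^\beta(H)$ and $\sup|f_{i+1}-f_i|\le\Delta$. Using in (12) the approximant to $f_1$ from Appendix D gives
$$\mathcal E_n=O\big(\ell^{5d/2+2}[h^{2\beta}+(n\Delta)^2+1/(nh^d)]\big).$$
The same bound holds on every later block of $n$ predictions. For small $\Delta$, the choices $h=\Delta^{1/(3\beta+d)}$ and $n=\lceil h^{-2\beta-d}\rceil$ give tracking error $\Delta^{2\beta/(3\beta+d)}$, up to logarithms.

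## IV. Limits of the Comparison

Can the factor multiplying $R(\tilde f')$ in (11) be a constant, and can continuity replace the Hölder condition in proving consistency? Both answers are negative, even without noise.

*Theorem 5:* Let $d=1$, and let $h_n\to0$ and $\lambda_n>0$ be any deterministic sequences. There are a bounded stationary ergodic process $\{Z(i)\}$ and a bounded continuous $f$ such that the following hold for $Y(i)=f(Z(i))$.

1) The NWRE trained on the first $n$ pairs has m.s. prediction error tending to zero at step $n+1$, whenever $b_n\to0$ and $nb_n\to\infty$.

2) The ordinary RBFN with parameters $(h_n,\lambda_n)$ has $\limsup_n\mathbb E\delta_n^2(n+1)>0$. If $\lambda_n=o(n)$, this upper limit is infinite.

*Proof:* See Appendix E. □

In this example $\mathcal E_n=\mathbb E\delta_n^2(n+1)$ by stationarity, while $R(\tilde f')\le4M^2$. Taking $\lambda_n=1$ and $b_n=n^{-1/2}$, with $h_n$ as in Theorem 3, shows that the factor multiplying $R(\tilde f')$ must be unbounded.

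Nobel [19] showed that no regression estimate is consistent in *integrated* error for all ergodic processes. Theorem 5 concerns the one-step-ahead error, and it separates two estimates on the same process.

## V. Conclusion

The transfer principle of [1] holds for the ordinary Gaussian RBFN on arbitrary bounded time series, up to logarithmic factors in the bandwidth and in the error. Some unbounded factor in the error is necessary. The network is local for every design, with an exactly determined asymptotic decay rate, and as a result it needs no mixing to predict at nearly the minimax rate.

The powers of the logarithm are not claimed to be optimal. We have not treated other kernels, data-driven bandwidths, or cross-validation over an unrestricted range.

## Appendix A
## Proof of Theorem 1

Scale so that $h=1$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. Fix $z$ and write $s=s(z)$ and $W_j=W_j(z)$. Put $z_0=z$, $c_0=1$, $c_j=-W_j$, and $u=\sum_{j=0}^nc_jK(\cdot-z_j)$. The equations $(G+\Lambda)W=g(z)$ give

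$$u(z)=s,\qquad u(z_j)=\lambda_jW_j\quad(j\ge1).\tag{14}$$

Since $\|u\|^2=\sum_{j\ge0}c_ju(z_j)$,

$$s=\|u\|^2+\sum_{j\ge1}\lambda_jW_j^2.\tag{15}$$

The same equations say that $W$ minimizes the right side of (15) over all weight vectors. Thus $s\le1$, adding a centre cannot increase $s$, and increasing a $\lambda_j$ cannot decrease it. Moreover,
$$1=u(z)+\sum_jW_jK(z-z_j)\le\|u\|+\sum_j|W_j|\le\sqrt{Ts},$$
so $s\ge1/T$.

*Part 1:* Set $\tilde c_j=c_je^{v\cdot(z_j-z)}$ and $X=\sum_{j\ge1}\lambda_j\tilde c_j^2$. By (14) and symmetrization in $i,j$,

$$s-X=\sum_{i\ge0}c_ie^{2v\cdot(z_i-z)}u(z_i)=\sum_{i,j\ge0}\tilde c_i\tilde c_j\cosh\big(v\cdot(z_i-z_j)\big)K(z_i-z_j).\tag{16}$$

For $\xi\sim N(0,I)$,
$$\cosh(v\cdot x)K(x)=\tfrac12e^{|v|^2/2}[K(x-v)+K(x+v)]=e^{|v|^2/2}\,\mathbb E[\cos(\xi\cdot v)\cos(\xi\cdot x)].$$
Consequently,
$$s-X=e^{|v|^2/2}\,\mathbb E\Big[\cos(\xi\cdot v)\Big|\sum_{j\ge0}\tilde c_je^{\mathrm i\xi\cdot z_j}\Big|^2\Big]\ge-\eta\Big(\sum_{j\ge0}|\tilde c_j|\Big)^2,$$
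where, with $a=a(T)$,
$$\eta=e^{|v|^2/2}\,\mathbb P\{|\xi\cdot v|>\pi/2\}\le e^{a^2/2-\pi^2/(8a^2)}=\frac{e^{a^2/2}}{9T}\le\frac1{6T}.$$
The last step uses $a^2/2\le\pi^2/(16\log9)<\log(3/2)$. Since $\tilde c_0=1$, Cauchy–Schwarz gives
$$\Big(\sum_{j\ge0}|\tilde c_j|\Big)^2\le\Big(s^{-1}+\sum_j\lambda_j^{-1}\Big)(s+X)\le2T(s+X).$$
Hence $s-X\ge-(s+X)/3$, that is, $X\le2s$. This is (5). Taking $v$ along $z_j-z$ gives (6).

*Part 2:* Let $\tau\downarrow0$, $q=e^{-\tau^2/2}$, $Q=q^2$, and
$$m=2\lceil\tau^{-5}\rceil,\qquad k=\Big\lceil\frac{3\lambda m\,e^{\pi^2/(2\tau^2)}}{1-Q}\Big\rceil.$$
Place $k$ centres at each of $\tau,2\tau,\dots,m\tau$, and take $z=0$. Centres at the same site have equal weights. The vector of total site weights is $V=(G_m+\varepsilon I)^{-1}g$, where $\varepsilon=\lambda/k$, $G_m=[q^{(i-j)^2}]$, and $g=[q^{j^2}]$.

We invert $G_m$ by the classical computation behind the Rogers–Szegő polynomials. Write $(Q)_p=\prod_{l=1}^p(1-Q^l)$ and $\Theta=(Q)_\infty$. Then
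$$-\log\Theta\le\int_0^\infty-\log(1-e^{-\tau^2x})\,dx=\frac{\pi^2}{6\tau^2}.$$
The coefficients $\binom pj_Q=(Q)_p/((Q)_j(Q)_{p-j})$ lie in $[1,1/\Theta]$. The ratio of consecutive ones is $(1-Q^{p-j})/(1-Q^{j+1})$, so they are largest at the middle index.

Put $c_j^{(p)}=(-q)^j\binom pj_Q$. The $Q$-binomial theorem states that $\sum_{j=0}^pc_j^{(p)}q^{j^2}x^j=\prod_{l=1}^p(1-Q^lx)$. At $x=Q^{-i}$, it gives

$$\sum_{j=0}^pc_j^{(p)}q^{(i-j)^2}=\begin{cases}(Q)_p,&i=0,\\0,&1\le i\le p.\end{cases}\tag{17}$$

Hence $V^0=G_m^{-1}g$ has entries $-c_j^{(m)}$.

For $0\le p<m$, let $w_p\in\mathbb R^m$ carry $c^{(p)}$ in its last $p+1$ coordinates and zeros elsewhere. By (17), these vectors are $G_m$-orthogonal and $w_p^\top G_mw_p=(Q)_p$. Thus $G_m^{-1}=\sum_pw_pw_p^\top/(Q)_p$, and summing a geometric series yields
$$|(G_m^{-1})_{ij}|\le\frac{\Theta^{-3}q^{|i-j|}}{1-Q}.$$

In the norm $\|x\|_*=\max_jq^{-j}|x_j|$, it follows that
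$$\|\varepsilon G_m^{-1}\|_*\le\frac{\varepsilon m\Theta^{-3}}{1-Q}\le\frac13.$$
Since $V=(I+\varepsilon G_m^{-1})^{-1}V^0$, we obtain $\|V-V^0\|_*\le\|V^0\|_*/2$. The norm $\|V^0\|_*$ is at least one and is attained at $j=m/2$. Therefore $|V_{m/2}|\ge q^{m/2}/2$.

Each centre at distance $r=m\tau/2$ thus has a weight of modulus at least $e^{-\tau r/2}/(2k)$. Finally,
$$\log T\sim\log k\sim\frac{\pi^2}{2\tau^2},\qquad a(T)\sim\frac\tau2,\qquad\tau r\sim\tau^{-3},$$
which proves the claim. □

## Appendix B
## Proof of Theorem 2

Scale so that $b=1$. Write $F=\tilde f'$ and $r=\lceil\alpha\log m\rceil$. We use the classical device of iterated "twicing":

$$\phi=\sum_{k=0}^{r-1}(I-S_h)^kF,\qquad\psi=S_h\phi=F-(I-S_h)^rF.\tag{18}$$

*Size of the coefficients:* For $k\ge1$, the operator $I-(I-S_h)^k$ is convolution with a function whose $L_1$ norm does not depend on $h$. For $h=1$, its Fourier transform is $1-(1-K(\xi))^k$. This transform and its derivatives up to order $d$ are bounded by $Ck^d(1+|\xi|)^dK(\xi)$. By Cauchy–Schwarz with the integrable weight $(1+|x|^2)^{-d}$, and Plancherel's theorem, the $L_1$ norm is at most $Ck^d$. Since $|F|\le M$, we get $|\phi|\le CMr^{d+1}$.

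*Error:* Translate a point as in (9) to the origin. Then
$$F(x)=\frac{\sum_jp_jy_je^{x\cdot z_j}}{\sum_jp_je^{x\cdot z_j}},\qquad p_j=\frac{K(z_j)}{\sum_iK(z_i)}\le mK(z_j).$$
With $\theta=2\sqrt{\log m}$, we have $\sum_jp_je^{\theta|z_j|}\le m^2e^{\theta^2/2}=e^{\theta^2}$. For $\rho=1/(3\theta)$, Jensen's inequality gives
$$\sum_jp_je^{\rho|z_j|}\le e^{\rho\theta}=e^{1/3}<3/2.$$

Let $w$ be a real unit vector, and let $\zeta\in\mathbb C$ with $|\zeta|\le\rho$. The denominator of $F(\zeta w)$ is within $1/2$ of one. Thus $F(\zeta w)$ is holomorphic in $\zeta$ and bounded by $3M$. By Cauchy's estimate, the degree-$k$ Taylor term of $F$ is at most $3M(|x|/\rho)^k$ in modulus.

Let $\Pi$ be the Taylor polynomial of degree $2r-1$. Then
$$|F(x)-\Pi(x)|\le7M(2|x|/\rho)^{2r}\qquad(x\in\mathbb R^d).$$
For $|x|\le\rho/2$, this follows by summing the tail of the series. For $|x|>\rho/2$, it follows by bounding $F$ and $\Pi$ separately.

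The operator $I-S_h$ lowers the degree of a polynomial by at least two, so $(I-S_h)^r\Pi=0$. Expand $(I-S_h)^r$ binomially, and use $S_h^k=S_{h\sqrt k}$ and $\mathbb E|\xi|^{2r}\le(d+2r)^r$. This gives
$$|(I-S_h)^rF(0)|\le7M\big[8r(d+2r)h^2/\rho^2\big]^r.$$
The bracket is at most $e^{-1}$ when $h\le c(\log m)^{-3/2}$, and (9) follows. □

## Appendix C
## Proof of Theorem 3

Scale so that $h=1$, and let $a=a(2+n^2)$, which is of order $\ell^{-1/2}$. Theorem 1 applies with this $a$ to every network in A.2, even after one further centre with parameter $1$ is added.

Let $\bar s_t$ be the posterior variance at $Z(t)$ computed from the preceding $n$ inputs with parameter $\bar\lambda$. It depends only on the inputs, dominates the actual posterior variance, and lies in $[(1+n^2)^{-1},1]$. Below, $Q$ ranges over the unit grid cubes. For every $x$,
$$\sum_Qe^{-a\operatorname{dist}(x,Q)}\le Ca^{-d}\le C\ell^{d/2}.$$

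*Lemma 1:* For any network in A.2 and any $\psi\in\mathcal G_1(M)$,
$$\Big|\psi(z)-\sum_jW_j(z)\psi(z_j)\Big|\le CM\ell^{d/2}\sqrt{s(z)}.$$

*Proof:* If $\psi=S_1\phi$, the left side equals $(2\pi)^{-d/2}|\int u\phi|$, with $u$ as in Appendix A. Add a centre at $x$ with regularization parameter $1$. By block elimination, its weight at $z$ is $u(x)/(1+s(x))$. Applying (6) to the enlarged network, whose posterior variance is no larger, gives
$$|u(x)|\le2\sqrt{2s(z)}\,e^{-a|x-z|}.$$
Now integrate over $x$. □

The next lemma is the standard information-gain bound for the Gaussian kernel [20]. Bounds of this kind are applied cell by cell in [21], where a separate estimate is fitted on each cell.

*Lemma 2:* The kernel matrix $G$ of any $p$ points in a unit cube satisfies $\log\det(I+G/\varepsilon)\le C\log^{d+1}(e+p/\varepsilon)$ for all $\varepsilon>0$.

*Proof:* Centre the cube at the origin, and expand
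$$K(x-y)=\sum_\nu K(x)K(y)\,x^\nu y^\nu/\nu!$$
over multi-indices $\nu$. Splitting at total degree $k$ gives positive semidefinite matrices with $G=G_1+G_2$ and $\operatorname{rank}G_1\le(k+1)^d$. A diagonal entry of $G_2$ is the probability that a Poisson variable of mean $|x|^2\le d/4$ exceeds $k$, which is at most $Ce^{-k}$. Hence
$$\log\det(I+G/\varepsilon)\le(k+1)^d\log(1+p/\varepsilon)+Cpe^{-k}/\varepsilon.$$
Take $k=\lceil\log(e+p/\varepsilon)\rceil$. □

Fix $Q$, and consider the times $t\in(n,2n]$ with $Z(t)\in Q$. The training window of each such time contains all the earlier ones. So $\bar s_t\le s_t^\circ$, where $s_t^\circ$ is computed from these earlier inputs alone, with parameter $\bar\lambda$.

If $G$ is the kernel matrix of the inputs at all these times, Schur complements give $\prod_t(1+s_t^\circ/\bar\lambda)=\det(I+G/\bar\lambda)$. Also $s\le(1+\bar\lambda)\log(1+s/\bar\lambda)$ for $0\le s\le1$. By Lemma 2, the sum of $\bar s_t$ over these times is at most $C\kappa\lambda\ell^{d+1}$. Summing over cubes, we obtain on every sample path

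$$\sum_{t=n+1}^{2n}\bar s_t\le C\kappa\lambda\ell^{d+1}N_1(D)+\#\{t\in(n,2n]:Z(t)\notin D\},\tag{19}$$

$$\sup_x\sum_{t=n+1}^{2n}\bar s_te^{-a|Z(t)-x|}\le C\kappa\lambda\ell^{3d/2+1}.\tag{20}$$

The weights may depend on the noise. To handle this, we combine localization with the method of mixtures for self-normalized martingales [22].

*Lemma 3:* Under A.1–A.3, the weights $W_j=W_j(Z(t))$ of $\tilde f_t$ satisfy
$$\mathbb E\Big(\sum_{j=t-n}^{t-1}W_jB(j)\Big)^2\le C\sigma^2\lambda^{-1}\ell^{3d/2+1}\,\mathbb E\bar s_t.$$

*Proof:* Let $J_Q$ be the set of indices in the window with $Z(j)\in Q$. Let $G_Q$ and $B_Q$ be the corresponding kernel matrix and noise vector. Put $\varepsilon=n^{-3}$ and
$$\Xi=\max_QB_Q^\top G_Q(G_Q+\varepsilon I)^{-1}B_Q.$$
Let $\Phi:\mathcal H\to\mathbb R^{J_Q}$ be the evaluation map, so that $\Phi\Phi^*=G_Q$. Cauchy–Schwarz in the inner product defined by $\Phi^*\Phi+\varepsilon I$ gives
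$$\Big|\sum_{j\in J_Q}u(Z(j))B(j)\Big|^2\le\Xi\Big(\sum_{j\in J_Q}u(Z(j))^2+\varepsilon\|u\|^2\Big).$$
Use (14) and (15), and sum over the at most $n$ occupied cubes:
$$\Big|\sum_jW_jB(j)\Big|\le\sqrt\Xi\Big[\sum_Q\Big(\sum_{j\in J_Q}W_j^2\Big)^{1/2}+\frac{n\sqrt{\varepsilon\bar s_t}}\lambda\Big]\le C\sqrt{\Xi\,\ell^{d/2}\bar s_t/\lambda}.$$
The last step uses Cauchy–Schwarz over $Q$, (7), and $\lambda\ge1/n$.

It remains to bound $\mathbb E[\bar s_t\Xi]$. For a fixed $i$ in the window, let $J(i)$ consist of the $j\in[i,t)$ for which $Z(j)$ and $Z(i)$ share a cube. The event $j\in J(i)$ belongs to $\mathcal F_{j-1}$, and every nonempty $J_Q$ equals some $J(i)$.

Let $\zeta$ be a centred Gaussian field with covariance $K/(\varepsilon\sigma^2)$, independent of the filtration. By A.3 and successive conditioning,
$$\mathbb E\exp\sum_{j\in J(i)}\Big[\zeta(Z(j))B(j)-\tfrac12\sigma^2\zeta(Z(j))^2\Big]\le1.$$
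Integrate out $\zeta$. With $G$ and $B$ restricted to $J(i)$, this becomes
$$\mathbb E\Big[\det(I+G/\varepsilon)^{-1/2}\exp\frac{B^\top G(G+\varepsilon I)^{-1}B}{2\sigma^2}\Big]\le1.$$
Lemma 2 and a sum over $i$ give $\mathbb Ee^{\Xi/(2\sigma^2)}\le ne^{C\ell^{d+1}}$. Jensen's inequality under the probability measure $\bar s_t\,d\mathbb P/\mathbb E\bar s_t$ now yields
$$\frac{\mathbb E[\bar s_t\Xi]}{\mathbb E\bar s_t}\le2\sigma^2\log\big[(1+n^2)\,ne^{C\ell^{d+1}}\big]\le C\sigma^2\ell^{d+1}.\qquad\square$$

*Main Proof:* We begin with part 2. Put $e_i=\mu(i)-\psi(Z(i))$. Then
$$\delta_n(t)=e_t-\sum_jW_je_j+\Big[\psi(Z(t))-\sum_jW_j\psi(Z(j))\Big]-\sum_jW_jB(j).$$
Apply (8), Lemma 1, and Lemma 3 to the last three terms. The first two of these bounds hold on every sample path, so $\psi$ may be random. We obtain

$$\mathbb E\delta_n^2(t)\le C\Big[\mathbb Ee_t^2+\frac1\lambda\mathbb E\Big(\bar s_t\sum_{j=t-n}^{t-1}e^{-a|Z(t)-Z(j)|}e_j^2\Big)+\ell^{3d/2+1}\Big(M^2+\frac{\sigma^2}\lambda\Big)\mathbb E\bar s_t\Big].\tag{21}$$

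Average over $t\in(n,2n]$. In the second term, exchange the sums and use (20) with $x=Z(j)$. In the third, use (19). Since $\kappa\ge\max(1,1/\lambda)$, this gives (12).

For part 1, Hoeffding's lemma gives A.3 with $\sigma=M$. Theorem 2, with $m=2n$ and $\alpha=1$, supplies $\psi\in\mathcal G_h(CM\ell^{d+1})$ such that
$$R(\psi)\le2R(\tilde f')+CM^2/n^2.$$
Also $p_D=0$ and $N_h(D)\le C\ell^{3d/2}N_b(D)$. Substitution in (12) gives (11), because $(5d/2+2)+(2d+2)+3d/2=6d+4$. □

## Appendix D
## Proof of Theorem 4

Constants here may depend on all the parameters listed in the theorem. Define $\psi$ by (18), with $F=f$ and $r=\lceil\beta\rceil$. Then $\psi\in\mathcal G_h(2^rH)$. The operator $(I-S_h)^r$ annihilates the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$ about any point $z$, and the remainder is at most $C|x-z|^\beta$. Therefore $\sup|f-\psi|\le Ch^\beta$.

Put $U=\sum_{j=1}^ne^{-a|Z(n+1)-Z(j)|/h}$. By (21),

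$$\mathbb E\delta_n^2(n+1)\le C\Big[h^{2\beta}\big(1+\lambda^{-1}\mathbb E[\bar s_{n+1}U]\big)+\ell^{3d/2+1}(1+\lambda^{-1})\mathbb E\bar s_{n+1}\Big].\tag{22}$$

Let $k=\lceil2\ell/\gamma\rceil$ and $n'=n-k$, so that $n'\ge n/2$ for $n\ge n_0(\gamma)$. Define $s'$ and $U'$ like $\bar s_{n+1}$ and $U$, but without the first $k$ inputs. Then
$$\bar s_{n+1}\le s',\qquad\bar s_{n+1}U\le s'U'+k.$$
Both $s'$ and $s'U'$ are functions of $Z(k+1),\dots,Z(n+1)$ with values in $[0,n]$. By A.4, replacing $Z$ with $Z^*$ changes their expectations by at most $A/n$.

For $Z^*$, stationarity allows each expectation to be averaged over $n'$ consecutive shifts. The pathwise bounds (19) and (20) hold for windows of length $n'$, with the same $a$ and $\ell$. Hence
$$\mathbb Es'\le C\kappa\lambda\ell^{d+1}\frac{N_h(D)}n+\mathbb P\{Z^*(1)\notin D\}+\frac An,\qquad\mathbb E[s'U']\le C\kappa\lambda\ell^{3d/2+1}+\frac An.$$
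Inserting these bounds in (22) proves (13).

If only the variances are bounded, we replace Lemma 3 as follows. By (14) and $\|u\|\le1$,
$$\Big|\sum_jW_jB(j)\Big|\le\frac1\lambda\Big\|\sum_jB(j)K_h(\cdot-Z(j))\Big\|.$$
The summands are martingale differences in the Hilbert space of $K_h$. The right side therefore has second moment at most $n\sigma^2/\lambda^2$. The rest of the argument is unchanged. □

## Appendix E
## Proof of Theorem 5

The construction uses the fact that a nearly flat Gaussian kernel acts like polynomial regression [23]. We prove the form needed here.

*Lemma 4:* Suppose that $h_n\to0$ and $\lambda_n=o(n)$. Let $(z_t,y_t)$ be a real sequence of period $P$, with $z_1,\dots,z_P$ distinct. For any $\eta,N>0$, there are $n\ge N$ and a sequence $(z'_t,y'_t)$ of period $P'=2nP$ such that:

a) $z'_1,\dots,z'_{P'}$ are distinct;

b) $|z'_t-z_t|\le\eta$ and $|y'_t-y_t|\le\eta$ for all $t$;

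c) the squared prediction error of the $n$-point network with parameters $(h_n,\lambda_n)$, averaged over a period, exceeds $N$.

*Proof:* Let $\Pi_k$ be the orthogonal projection of $L_2[-1,1]$ onto the polynomials of degree at most $k$. Put
$$\Gamma_k(\omega)=e^{\mathrm i\omega}-(\Pi_ke^{\mathrm i\omega\,\cdot})(1).$$
The Legendre polynomials $L_k$ and the Bessel functions satisfy [24]
$$\int_{-1}^1L_k(x)e^{\mathrm i\omega x}dx=\mathrm i^k\sqrt{2\pi/\omega}\,J_{k+1/2}(\omega),\qquad J_\omega(\omega)\sim c_0\,\omega^{-1/3}\quad(\omega\to\infty),$$
with $c_0>0$. At $\omega=k+1/2$, it follows that
$$|\Gamma_k(\omega)-\Gamma_{k-1}(\omega)|=\sqrt{2\pi\omega}\,J_\omega(\omega)\to\infty.$$
We may therefore fix $k$ and $\omega\ge1$ such that $\Gamma=\Gamma_k(\omega)$ satisfies $\eta^2|\Gamma|^2>8N$.

Now let $n\to\infty$, with $h=h_n$ and $\varepsilon=(\lambda_n/n)^{1/(2k+1)}\to0$. For $1\le t\le P'$, set
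$$z'_t=z_t+2h\varepsilon t/n,\qquad y'_t=y_t+\eta\cos(2\omega t/n),$$
and extend periodically. Properties a) and b) hold for large $n$.

For $n<t\le P'$ and $t-n\le j\le t$, put $x_j=1-2(t-j)/n\in[-1,1]$. After a translation and division by $h$, the inputs are $z_j/h+\varepsilon x_j$. The targets are $y_j+\eta\cos(\omega x_j+\theta_t)$, where $\theta_t=2\omega t/n-\omega$. In particular, the weights depend on $t$ only through its residue modulo $P$.

*Claim.* Fix this residue, and fix continuous functions $\chi_p$ on $[-1,1]$, indexed by the residues $p$. If the targets are $\chi_{j\bmod P}(x_j)$, then the prediction converges to $(\Pi_k\chi_{t\bmod P})(1)$.

To prove the claim, recall that the network $F$ minimizes, over $\mathcal H$, the mean squared training error plus $\varepsilon^{2k+1}\|F\|^2$. Comparison with the zero function gives $\|F\|=O(\varepsilon^{-k-1/2})$. Since $\sup|F^{(k+1)}|\le C_k\|F\|$, there are polynomials $\pi_p$ of degree at most $k$ with
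$$F(z_p/h+\varepsilon x)=\pi_p(x)+O(\varepsilon^{1/2})\qquad(|x|\le1).$$

Consider the functionals $F\mapsto F^{(i)}(z_p/h)$, $0\le i\le k$. As $h\to0$, their Gram matrix tends to a block-diagonal matrix. The blocks are invertible, since $\mathcal H$ contains $x^iK(x)$ for every $i$. Hermite interpolation therefore gives $F^\circ\in\mathcal H$ with $\|F^\circ\|=O(\varepsilon^{-k})$ and
$$F^\circ(z_p/h+\varepsilon x)=\Pi_k\chi_p(x)+O(\varepsilon).$$

The penalty of $F^\circ$ is $O(\varepsilon)$. By minimality of $F$, the training error of $(\pi_p)$ is at most that of $(\Pi_k\chi_p)$ plus $o(1)$. The $x_j$ in each residue class form a grid of mesh $2P/n$ in $[-1,1]$. Hence the polynomials $\pi_p$ stay bounded, and every limit point minimizes $\sum_p\|\chi_p-\pi_p\|_{L_2}^2$. The minimizer is unique, so $\pi_p\to\Pi_k\chi_p$ uniformly. Evaluating at $x=1$ proves the claim.

Apply the claim to the constants $y_p$, to $\cos\omega x$, and to $\sin\omega x$. By linearity, the prediction error is
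$$\eta\operatorname{Re}(e^{\mathrm i\theta_t}\Gamma)+o(1),$$
uniformly for $n<t\le P'$. These times make up at least half of the period. Over them, $\theta_t$ sweeps an interval of limiting length at least $2$, in equal steps tending to zero. On such an interval, any shift of $\cos^2$ has mean at least $1/4$. The period average of the squared error is thus at least $\eta^2|\Gamma|^2/8-o(1)$, which proves c). □

*Main Proof:* We first prove part 2. If $\limsup\lambda_n/n>0$, take $Z(i)\equiv0$ and $f\equiv1$. The error is then $\lambda_n/(n+\lambda_n)$, which does not tend to zero.

Otherwise, start from the zero sequence and apply Lemma 4 repeatedly, with $N=l$ and $\eta=\eta_l$ at stage $l$. This produces sizes $n_l\ge l$ and sequences $(z^{(l)},y^{(l)})$ of period $P_l$, with $P_l$ dividing $P_{l+1}$. After stage $l$, choose $\eta_{l+1}\le\eta_l/2$ so small that:

i) moving all inputs and targets by at most $2\eta_{l+1}$ changes each squared error of the $n_l$-point network by less than $1$;

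ii) $4\eta_{l+1}$ is less than the least gap between distinct values of $z^{(l)}$.

Requirement i) can be met because there are finitely many distinct windows, and the prediction is continuous in the data.

Let $\Omega$ be the inverse limit of the groups $\mathbb Z/P_l\mathbb Z$, with Haar measure. Addition of $1$ is ergodic on $\Omega$, because the multiples of $1$ are dense. The sequences $z^{(l)}$ and $y^{(l)}$ define continuous functions on $\Omega$, which converge uniformly to limits $z^\infty$ and $y^\infty$.

By ii), $z^\infty$ is injective. Thus $f=y^\infty\circ(z^\infty)^{-1}$ is continuous on a compact set, and it extends to a bounded continuous function on $\mathbb R$. For a Haar-distributed $\vartheta$, put $Z(t)=z^\infty(\vartheta+t)$. Since $\vartheta$ is uniform modulo $P_l$, requirement i) gives
$$\mathbb E\delta_{n_l}^2(n_l+1)\ge l-1.$$

Part 1 holds for every bounded stationary process and every continuous $f$. Partition the line into cells of length $b=b_n$. Let $\nu_t$ count the preceding $n$ inputs that lie in the cell of $Z(t)$, and put $m=\lceil nb^2\rceil$. In each of the $O(1/b)$ cells that meet the range of the process, at most $m$ times $t\in(n,2n]$ have $\nu_t<m$. By stationarity,
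$$\mathbb P\{\nu_{n+1}<m\}=O\big(b+1/(nb)\big)\to0.$$
When $\nu_{n+1}\ge m$, the total NWRE weight beyond any fixed distance $\rho>0$ is at most $e^{1/2}b^{-2}e^{-\rho^2/(2b^2)}$, which tends to zero. Since $f$ is bounded and uniformly continuous on the range of the process, the m.s. error tends to zero. □
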